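# One counting inequality for the validity and false discovery rate control of integrative conformal p-values

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the finite-sample guarantees of Liang, Sesia and Sun for integrative conformal p-values. These p-values are valid under sample splitting, automatic model selection and transductive cross-validation+, and a randomized procedure based on them controls the false discovery rate. Existing proofs of the latter result combine a rank bound, applied conditionally on an unordered data set, with a separate result on step-up procedures. We replace both by a two-line counting inequality, applied once to the position of the test point and once to the outcome of a die. Tied scores and unequal folds need no special treatment.

## 1 Introduction

### 1.1 Finite-sample guarantees for testing with labeled outliers

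This paper revisits the problem of deciding which new observations are outliers when labeled examples of both inliers and outliers are available. Liang, Sesia and Sun [1] address it by taking the ratio of two conformal p-values, one for each class, and ranking the ratio of a test point among those of the calibration inliers. They call the result an *integrative* conformal p-value.

Their main result is that this construction controls type-I errors in finite samples. For one test point, the p-value is super-uniform (Theorems 1–3 in the arXiv version, whose numbering we follow). For $m$ test points, of which $m_0$ are inliers, a calibration and pruning procedure has false discovery rate (FDR) at most $\alpha m_0/m$ (Theorems 4–5). The FDR bound is the strongest form of the result, since it reduces to super-uniformity when $m=1$. We prove all five theorems from first principles. The asymptotic power comparison, which [1] adapts from earlier work, is not considered here.

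### 1.2 Calibration and pruning: two arguments or one?

The proof of the FDR bound in [1] has two unrelated parts. The first conditions on a statistic containing unordered calibration data, and checks that the p-value stays super-uniform while its threshold becomes constant. The second handles the random pruning through a leave-one-out property of step-up procedures, which goes back to [2, Lemma 1] in this context.

The count behind the validity of a conformal p-value turns out to handle the pruning as well. The pruning step uses each of its uniform random variables only through an integer, which is distributed as the roll of a fair die. The faces of a die are their own ranks, so the same count applies to them. The leave-one-out lemma is then unnecessary, and averaging over swaps of two observations avoids the conditioning statistic.

### 1.3 Outline of this paper

Section 2 recalls the three versions of the integrative p-value and states their validity. Section 3 recalls the multiple testing procedure, and states the FDR bound and the counting inequality. Section 4 compares the proof with earlier ones. Complete proofs are in Appendix A1.

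### 1.4 Related work

The procedure of [1] is an instance of the conditional calibration method of Fithian and Lei [2]. The closest later results are those of Bai and Jin [3, Theorem 3.4], building on Jin and Candès [4], and of Huo et al. [5, Theorem 1]. They allow more general scores and retain the two-part structure described above. Another route uses e-values: Bai and Ramdas [6] identify the pruning step with a randomized e-BH procedure, of the kind studied by Xu and Ramdas [7]. That route needs the FDR theorem for the randomized procedure, together with a separate proof that the e-values are valid. Lee, Popov and Ren [8] use e-values to obtain a different outlier test that needs no pruning.

The ingredients of our proof have precedents. The counting inequality is a finite version of the super-uniformity lemma of Blanchard and Roquain [9, Lemma 3.2(i)]. With a constant threshold it is the usual rank bound for conformal and permutation p-values, and averaging over relabelings is the usual way to apply that bound [10, 11]. Rounding to the grid of step-up thresholds is also standard; see, for example, Wang [12, Section 5]. The contribution here is to obtain both parts of the theorem from one elementary count.

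## 2 Integrative conformal p-values

### 2.1 Review of the setting

The feature vectors $X_1,\ldots,X_{n+m}$ are indexed by the labeled inliers $\mathcal D_0$, the labeled outliers $\mathcal D_1$, and a test set $\mathcal D^{\rm test}$ of size $m$. The test inliers form a set $\mathcal H_0$ of size $m_0$. Under sample splitting, each $\mathcal D_y$ is divided into $\mathcal D_y^{\rm train}$ and $\mathcal D_y^{\rm cal}$, and we put $\mathcal C=\mathcal D_0^{\rm cal}$. Under transductive cross-validation+ (TCV+), we put $\mathcal C=\mathcal D_0$. The labels and these splits are held fixed throughout.

**Assumption 1.** For every $i\in\mathcal H_0$ and $j\in\mathcal C$, interchanging $X_i$ and $X_j$ preserves the joint distribution of $(X_1,\ldots,X_{n+m})$.

This is the exchangeability hypothesis of [1], in the form used by its proofs and made explicit in [3, 8]. The outliers need not be exchangeable with anything. It is necessary to refer to the joint distribution, since otherwise a training point could be a copy of the test point and a fitted score could single it out.

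For a finite real vector $v$, write

$$\operatorname{rk}_j(v)=|\{l:v_l\le v_j\}|$$

for the rank of its $j$-th entry, counting ties. We use the convention $0/0=0$.

### 2.2 Sample splitting, model selection and TCV+

Fix a test index $i$, and let $I=\mathcal C\cup\{i\}$ and $N=|I|$. Each algorithm in [1] produces inlier conformity scores $a=(a_l)_{l\in I}$ and a positive function $\hat u_1$. It then computes

$$r_l=\frac{\operatorname{rk}_l(a)/N}{\hat u_1(X_l)}\quad(l\in I),\qquad\qquad \hat u(X_i)=\frac{\operatorname{rk}_i(r)}{N}. \tag{1}$$

The algorithms differ in their choice of $a$ and $\hat u_1$.

**Algorithm 1 (sample splitting).** Fit score functions $\hat s_0$ and $\hat s_1$ on $\mathcal D_0^{\rm train}$ and $\mathcal D_1^{\rm train}$, respectively. Set $a_l=\hat s_0(X_l)$ and

$$\hat u_1(x)=\frac{1+|\{h\in\mathcal D_1^{\rm cal}:\hat s_1(X_h)\le \hat s_1(x)\}|}{1+|\mathcal D_1^{\rm cal}|}.$$

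**Algorithm 2 (model selection).** Proceed in the same way, after selecting $\hat s_0$ and $\hat s_1$ among candidates fitted on the training data. The selection rule may use the labeled outliers and $(X_l)_{l\in I}$, but not the order of the latter. The rule in [1] compares median scores on $I$ and on $\mathcal D_1^{\rm cal}$.

**Algorithm 3 (TCV+).** Divide $I$ at random into folds. Let $a_l$ be the score of $X_l$ under a model fitted on the points of $I$ outside the fold of $l$, by a method that ignores the order of its input. Divide $\mathcal D_1$ into folds too, let $\hat s_1^{(h)}$ be fitted on the labeled outliers outside the fold of $h$, and set

$$\hat u_1(x)=\frac{1+|\{h\in\mathcal D_1:\hat s_1^{(h)}(X_h)\le \hat s_1^{(h)}(x)\}|}{1+|\mathcal D_1|}.$$

Dividing $I$ at random means that each run of the algorithm draws an exchangeable vector of fold labels, independently of everything else. A uniformly random partition with any prescribed fold sizes qualifies. All other random choices, such as training seeds, are independent of the features.

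**Theorem 1** ([1, Theorems 1–3]). *Under Assumption 1, each of the three algorithms satisfies $\mathbb P[\hat u(X_i)\le\alpha]\le\alpha$ for all $i\in\mathcal H_0$ and $\alpha\in(0,1)$.*

## 3 FDR control via counting

### 3.1 Review of the three-step procedure

Fix $\alpha\in(0,1)$ and one of the three algorithms.

**Step 1: Calibration.** For distinct test indices $i$ and $k$, compute a p-value $\tilde u_i(X_k)$ for $X_k$ by running the algorithm with $\mathcal C\cup\{i\}$ in place of $\mathcal C$. Put $\tilde u_i(X_i)=0$. Let $\tilde R_i\in\{1,\ldots,m\}$ be the number of rejections made by the Benjamini–Hochberg procedure [13], at level $\alpha$, on $(\tilde u_i(X_k))_{k\in\mathcal D^{\rm test}}$.

**Step 2: Preliminary rejection.** Put $\mathcal R_+=\{i\in\mathcal D^{\rm test}:\hat u(X_i)\le\alpha\tilde R_i/m\}$.

**Step 3: Pruning.** Draw uniform variables $\epsilon_k$ on $(0,1)$, independently of one another and of everything else. For integers $q\ge0$, define

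$$\mathcal R(q)=\{k\in\mathcal R_+:\epsilon_k\tilde R_k\le q\},\qquad R=\max\{q:|\mathcal R(q)|\ge q\}. \tag{2}$$

Return $\mathcal R=\mathcal R(R)$.

In [1], pruning is skipped if $|\mathcal R_+|\ge\tilde R_k$ for all $k\in\mathcal R_+$. As noted in [2], this makes no difference, because (2) then gives $R=|\mathcal R_+|$ and $\mathcal R=\mathcal R_+$. Using a strict inequality in the final selection, as [1] does, changes the output with probability zero.

**Theorem 2** ([1, Theorems 4–5]). *Under Assumption 1, the procedure above, applied with any of the three algorithms, satisfies*

$$\mathbb E\left[\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|}\right]\le\frac{\alpha m_0}{m}.$$

The statements in [1] concern Algorithms 1 and 3. The extension to Algorithm 2, which is suggested there, requires no extra work.

### 3.2 A counting inequality

Both theorems follow from one deterministic fact.

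**Lemma 1.** *Let $v\in\mathbb R^M$ have ranks $\rho_j=\operatorname{rk}_j(v)$, and let $g:\{1,\ldots,M\}\to[0,\infty)$ be nonincreasing. Then*

$$\sum_{j=1}^M\frac{\mathbf 1[\rho_j\le g(\rho_j)]}{g(\rho_j)}\le1.$$

For calibration, $v$ is the vector $r$ in (1) and $g$ is constant. For pruning, $v$ lists the faces of the die $\lceil\epsilon_i\tilde R_i\rceil$, and $g(d)$ is the value of $R$ when that die shows $d$.

## 4 Discussion

For a single test point, the argument reduces to the classical proof of conformal validity, and we do not claim to shorten that classical proof. It does cover the three algorithms at once. In particular, swapping fold labels along with the observations removes the comparison matrix and the equal fold sizes used for TCV+ in [1].

The simplification over the later literature concerns the full result, Theorem 2. The proofs in [1, 3, 5] need the symmetry of the algorithm, a rank bound, a conditioning statistic, and a separate analysis of the step-up rule. Ours needs the symmetry and Lemma 1, whose proof is that of the rank bound with one more inequality. It uses no leave-one-out identity, and it does not need to know that $|\mathcal R|=R$.

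The die argument also applies to other procedures that prune by (2), because it uses nothing about the p-values. Even the integrality of $\tilde R_i$ can be dropped. For any $\tilde R_i>0$, each value of $\lceil\epsilon_i\tilde R_i\rceil$ has probability at most $1/\tilde R_i$, and this is all the argument requires.

## A1 Mathematical proofs

### A1.1 The counting inequality

*Proof of Lemma 1.* Let $S=\{j:\rho_j\le g(\rho_j)\}$, which we may assume is nonempty, and choose $t\in S$ with the largest $v_t$. For every $j\in S$,

$$|S|\le\rho_t\le g(\rho_t)\le g(\rho_j).$$

Thus each of the $|S|$ nonzero terms in the sum is at most $1/|S|$. ∎

### A1.2 Validity of the p-values

*Proof of Theorem 1.* For $j\in I$, swap $X_i$ with $X_j$ and, under TCV+, swap their fold labels too. By Assumption 1 and the exchangeability of the fold labels, this preserves the joint distribution of the features and the random choices.

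The swap changes no fitted function. In Algorithms 1 and 2 the training data are untouched and the selection rule ignores order, while in Algorithm 3 every fold holds the same points as before. By (1), its only effect on $r$ is therefore to interchange $r_i$ and $r_j$, so $\hat u(X_i)$ becomes $\operatorname{rk}_j(r)/N$. Averaging over $j$ and applying Lemma 1 with $g\equiv N\alpha$ gives

$$\mathbb P[\hat u(X_i)\le\alpha]=\mathbb E\left[\frac1N\sum_{j\in I}\mathbf 1[\operatorname{rk}_j(r)\le N\alpha]\right]\le\alpha.\qquad∎$$

### A1.3 FDR control

*Proof of Theorem 2.* Fix $i\in\mathcal H_0$. It suffices to show that $\mathbb E\big[\mathbf 1[i\in\mathcal R]/|\mathcal R|\big]\le\alpha/m$.

**Step 1: Averaging over the die.** Hold everything except $\epsilon_i$ fixed, and suppose that $i\in\mathcal R_+$. The integer $d_i=\lceil\epsilon_i\tilde R_i\rceil$ is uniform on $\{1,\ldots,\tilde R_i\}$, and $i\in\mathcal R(q)$ exactly when $d_i\le q$. Increasing $d_i$ can only shrink the sets $\mathcal R(q)$, so $R=g(d_i)$ for a nonincreasing function $g$. Since $|\mathcal R|\ge R$, Lemma 1 with $v=(1,\ldots,\tilde R_i)$ gives

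$$\mathbb E_{\epsilon_i}\left[\frac{\mathbf 1[i\in\mathcal R]}{|\mathcal R|}\right]\le\frac1{\tilde R_i}\sum_{d=1}^{\tilde R_i}\frac{\mathbf 1[d\le g(d)]}{g(d)}\le\frac1{\tilde R_i}.$$

If $i\notin\mathcal R_+$, the left side is zero.

**Step 2: Averaging over the swaps.** For $j\in I$, perform the swap of Section A1.2 simultaneously in the run computing $\hat u(X_i)$ and in the runs computing $\tilde u_i(X_k)$, $k\ne i$. This preserves the joint distribution of the inputs to these runs. As before, $\hat u(X_i)$ becomes $\operatorname{rk}_j(r)/N$. In the run for $\tilde u_i(X_k)$, both $i$ and $j$ are calibration indices, so interchanging their ratios does not affect the rank of the $k$-th ratio. Hence $\tilde R_i$ is unchanged.

Using Step 1, averaging over $j$, and applying Lemma 1 with $g\equiv N\alpha\tilde R_i/m$ inside the expectation, we obtain

$$\mathbb E\left[\frac{\mathbf 1[i\in\mathcal R]}{|\mathcal R|}\right]
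\le\mathbb E\left[\frac{\mathbf 1[\hat u(X_i)\le\alpha\tilde R_i/m]}{\tilde R_i}\right]
=\mathbb E\left[\sum_{j\in I}\frac{\mathbf 1[\operatorname{rk}_j(r)\le N\alpha\tilde R_i/m]}{N\tilde R_i}\right]
\le\frac\alpha m.\qquad∎$$
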